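# Pareto Surfaces for Pinwheel Scheduling with Arbitrary Task Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pinwheel Scheduling, one machine executes $k$ tasks forever, and each task must recur within its own time limit. For tasks of unit length, Gąsieniec, Smith and Wild showed that a finite list of schedules, the Pareto surface, solves all schedulable instances with $k$ tasks. We ask whether one finite list can serve *all task lengths at once*. It can, even with arbitrary positive changeover times between tasks. We prove (1) that every schedulable instance has a periodic schedule with fewer than $2^{2^k}$ executions per period, and (2) that the worst-case period and the size of the smallest list are both $2^{2^{k\pm O(\log k)}}$. As a consequence, min-max weighted latency patrolling with one robot is fixed-parameter tractable in the number of sites. If each task measures time by its own clock, the worst-case period rises to $2^{2^{\Theta(k\log k)}}$. On two machines it is unbounded already for four tasks.

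## 1 Introduction

An instance of Pinwheel Scheduling *with changeover times* consists of $k$ positive real *frequencies* $A=(a_1,\dots,a_k)$ and positive reals $\tau(i,j)$ for $i,j\in[k]=\{1,\dots,k\}$. A *schedule* is an infinite sequence over $[k]$ that contains every task infinitely often. When $j$ directly follows $i$, it starts $\tau(i,j)$ time units after $i$ does. The schedule is *valid* if consecutive starts of each task $i$ are at most $a_i$ apart, and the instance is *schedulable* if it has a valid schedule.

Classical Pinwheel Scheduling [12] is the case $\tau\equiv1$. Tasks with *lengths* $\ell_1,\dots,\ell_k$ [3] correspond to $\tau(i,j)=\ell_i$. If $\tau$ records travel times, we obtain the problem of patrolling $k$ sites with one robot [1, 11].

Gąsieniec, Smith and Wild [7] proved that for $\tau\equiv1$ and fixed $k$, finitely many periodic schedules solve all schedulable instances. They computed these *Pareto surfaces* for $k\le5$. Their lists do not survive a change of lengths. For example, take lengths $(1,1,1,2)$ and frequencies $(3,6,6,6)$, which are solved by repeating $1,2,3,1,4$. Since $\sum_i\ell_i/a_i=1$, every valid periodic schedule executes the tasks in the ratio $2:1:1:1$. None of the six four-task schedules in [7, Table 1] does so, under any relabelling.

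We could add this schedule to the list, but other lengths might then call for further additions. Does the process end?

**Question 1.1.** *Is there, for each $k$, one finite list of periodic schedules that solves every schedulable instance with $k$ tasks, whatever the lengths or changeover times? If so, how large must it be?*

The argument of [7] counts days. Once lengths differ, such counts depend on the ratios between them, which are unbounded.

We show that a finite list nevertheless exists (Theorem 3.1). Its schedules need fewer than $2^{2^k}$ executions per period, and $2^{O(k^42^k)}$ of them suffice. The starting point is a pruning rule from the backtracking algorithm of [7], which deletes an immediately repeated block. That rule alone cannot bound the period, as there are arbitrarily long words on three letters without such a repetition. We replace it by a stronger exchange rule, after which we can count as Green and Rees [9] did for free idempotent semigroups.

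The exponent $2^k$ is nearly optimal (Theorem 4.1). For $k\ge8$, a single vector of integer lengths below $16k$ already requires more than $2^{2^k/(64k)}$ different schedules, and periods exceeding the same number. The construction uses logarithmically many auxiliary tasks to make the density condition exact for all remaining tasks.

Finally, we show that the upper bound relies on having one clock and one machine (Theorem 5.1 and Proposition 5.2). Table 1 summarizes the results.

| Model | Shortest valid period, in the worst case |
|---|---|
| One machine, lengths or changeover times | between $2^{2^k/(64k)}$ and $2^{2^k}$, for $k\ge8$ |
| One machine, a separate changeover clock for each task | $2^{2^{\Theta(k\log k)}}$ |
| Two machines, lengths | unbounded for $k=4$ |

*Table 1: Periods, counted in executions, for instances with at most $k$ tasks.*

**Outline.** After discussing related work, we fix notation in Section 2. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats private clocks and two machines, and Section 6 lists open problems. One construction is deferred to Appendix A.

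### 1.1 Related Work

Holte et al. [12] introduced Pinwheel Scheduling and showed that a schedulable instance has a schedule of period at most $\prod_ia_i$. Kawamura [13] proved that density $\sum_i1/a_i\le5/6$ guarantees schedulability. The decision problem is NP-hard [14] and, by a recent preprint, PSPACE-complete [4].

The work closest to ours is [7]. For unit lengths, it derives fixed-parameter tractability in $k$ from the finiteness of the Pareto surface, and it bounds the frequencies on the surface by a recurrence of order $2^{\Theta(2^k\log k)}$. It also conjectures the bound $2^{k-1}$. A computer-assisted note of Dutu [2] reports the exact value $81$ for $k=7$ and credits a six-task counterexample to MathIsEvenEasier. Kobayashi and Lin [15] give fixed-parameter algorithms for further variants of the problem. Fujiwara, Miyagi and Ouchi [5] discuss Pareto surfaces for real periods. Their model differs from ours: tasks have unit length, and a real period constrains windows of every size.

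Tasks of unequal length were studied by Han and Lin [10] and by Feinberg and Curry [3]. With travel times, schedulability is PSPACE-complete [11]. The optimization version is known as the min-max latency walk problem [1] and as continuous Bamboo Garden Trimming [6]. Alamdari, Fata and Smith [1] prove that an optimal periodic walk exists, by an argument whose bound depends on the distances and weights. They also prove an exponential lower bound on its size. We are not aware of an earlier upper bound for these models that depends on $k$ alone.

The counting in Section 3.2 is that of Green and Rees [9]; see also [16, Chapter 2]. Our lower bound combines Sylvester's sequence [8, Chapter 4] with a gadget that imitates the token bucket of network traffic shaping. Using the positions of tasks within a repeating frame as memory is also central to the reductions in [4, 11].

## 2 Preliminaries

We treat sequences of tasks as words. A *factor* is a contiguous subword, $|u|$ is the number of letters of $u$, and $\operatorname{alph}(u)$ is the set of tasks in $u$. The *time* of $u=u_1\cdots u_n$ is
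$$\tau(u)=\sum_{t=1}^{n-1}\tau(u_t,u_{t+1}).$$
A *return* of task $i$ is a word $ivi$ with $i\notin\operatorname{alph}(v)$. A finite or infinite word is *valid* if, for each $i$, every return of $i$ among its factors has time at most $a_i$. Factors of valid words are valid. We do not model idling, since on one machine it only lengthens returns.

If $w$ contains every task, then $w^\infty=www\cdots$ is a schedule of *period* $|w|$. It is valid if and only if $ww$ is valid. The following fact is standard (cf. [1, 12]).

**Proposition 2.1 (Periodicity).** *Every schedulable instance has a valid periodic schedule.*

*Proof.* Let $b=\lceil\max_ia_i/\min_{i,j}\tau(i,j)\rceil$. In a valid schedule, once all tasks have appeared, every factor with $b$ letters contains all tasks. Some such factor $f$ occurs twice without overlap, so some word $fvf$ is valid. Every return in $(fv)^\infty$ lies within a copy of $fvf$. ∎

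## 3 The Universal Surface

A *universal surface* for $k$ tasks is a set of periodic schedules that contains a valid schedule for every schedulable instance $(A,\tau)$ with $k$ tasks. Let $\sigma(k)$ be the smallest size of a universal surface. Let $\pi(k)$ be the supremum, over the same instances, of the shortest period of a valid schedule.

**Theorem 3.1 (Finite universal surfaces).** *For every $k\ge1$, we have $\pi(k)<2^{2^k}$ and $\sigma(k)\le2^{O(k^42^k)}$.*

The proof occupies the next three subsections. We first record an algorithmic consequence.

**Corollary 3.2 (Patrolling is FPT).** *Given $(A,\tau)$, the least $\lambda$ for which $(\lambda A,\tau)$ is schedulable can be computed, together with a valid schedule, using $2^{O(k^32^k)}$ arithmetic operations and comparisons. For rational inputs, both schedulability and the one-robot min-max latency walk problem are thus fixed-parameter tractable in $k$.*

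*Proof.* Put $P=2^{2^k}$. We build a state graph that does not depend on the instance. A state consists of the last task executed and $k$ matrices in $\{0,\dots,P\}^{k\times k}$. The $i$th matrix counts the changeovers of each kind since the last execution of $i$.

Executing $i$ after $j$ increments entry $(j,i)$ of every matrix and then resets the $i$th matrix to zero. This gives an edge unless an entry exceeds $P$. The weight of the edge is the time recorded in the $i$th matrix just before the reset, divided by $a_i$.

A cycle executes every task, since the matrix of an omitted task would only grow. It therefore spells a periodic schedule, which is valid for $\lambda A$ exactly when all weights on the cycle are at most $\lambda$. Conversely, every schedule of period at most $P$ gives a closed walk. By Theorem 3.1, the required $\lambda$ is the least threshold for which the edges of weight at most $\lambda$ contain a cycle. We can find it with a number of operations polynomial in the number $k(P+1)^{k^3}$ of states.

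For patrolling $k\ge2$ sites with weights $h_i$, take $a_i=1/h_i$. The values $\tau(i,i)$ may be any positive numbers, because replacing $ii$ by $i$ preserves validity. ∎

**Remark 3.3 (Unit lengths).** For $\tau\equiv1$, Theorem 3.1 shows that all frequencies on the Pareto surface are below $2^{2^k}$. This removes a factor $\log k$ from the exponent of the bound in [7].

### 3.1 Heads and Tails

The *head* of a nonempty word $u$ is its shortest prefix containing all of $\operatorname{alph}(u)$. Its *tail* is the shortest such suffix. For example, $1213212$ has head $1213$ and tail $3212$.

The next lemma says that the rest of a schedule sees only the head, the tail and the time of a factor. The case $u=rr$, $u'=r$ is the repetition rule of [7].

**Lemma 3.4 (Exchange).** *Let $u$ and $u'$ be valid words with the same head and the same tail, and let $\tau(u')\le\tau(u)$. If $xuy$ is valid, then so is $xu'y$.*

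*Proof.* The words $u$ and $u'$ have the same tasks, the same first letter and the same last letter. Consider a return of task $i$ in $xu'y$.

Suppose that $i\in\operatorname{alph}(u)$. If the return starts in $x$, it ends no later than the first $i$ of $u'$. It thus lies in $x$ followed by the common head, which is a factor of $xuy$. Symmetrically, if it ends in $y$, it lies in the common tail followed by $y$. Otherwise it lies in the valid word $u'$.

Suppose that $i\notin\operatorname{alph}(u)$. Then the return lies in $x$, lies in $y$, or contains all of $u'$. In the last case it arises from a return in $xuy$ by replacing $u$ with $u'$, which changes its time by $\tau(u')-\tau(u)\le0$. ∎

### 3.2 Bounding the Period

Fix a schedulable instance. Order finite words by time, breaking ties by number of letters and then lexicographically, and write $\prec$ for this total order. If $u'\prec u$ and the two words share their first letter and their last letter, then $xu'y\prec xuy$.

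Only finitely many words have time below any given bound. By Proposition 2.1, there is therefore a $\prec$-least word $w$ for which $w^\infty$ is a valid schedule.

**Lemma 3.5 (Rigidity).** *Two factors of $w$ with the same head and the same tail are equal as words.*

*Proof.* Suppose that $u'\prec u$ are two such factors. Both are valid. Write $w=xuy$ and put $w'=xu'y$, so that $w'\prec w$ and $w'$ contains every task. Applying Lemma 3.4 to each half of $ww$ in turn shows that $w'w'$ is valid. This contradicts the choice of $w$. ∎

Define $g_0=1$ and $g_j=j\,g_{j-1}^2$.

**Lemma 3.6 (Counting factors).** *Let $B$ be a set of $j\ge1$ tasks. The factors $u$ of $w$ with $\operatorname{alph}(u)=B$ have at most $g_j$ distinct heads and at most $g_j$ distinct tails. There are at most $g_j^2$ distinct such factors.*

*Proof.* We use induction on $j$, noting that there is exactly $g_0^2=1$ word with no tasks. A head has the form $vb$, where $b\in B$ and $v$ is a factor of $w$ with $\operatorname{alph}(v)=B\setminus\{b\}$. So there are at most $j\,g_{j-1}^2=g_j$ heads. The same holds for tails. By Lemma 3.5, a head and a tail determine at most one factor. ∎

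The prefixes of $w$ that contain exactly $j$ distinct tasks all have the same head. By Lemma 3.5 their tails differ, so there are at most $g_j$ of them. Hence
$$|w|\le g_1+\dots+g_k\le k\,g_k.$$
Since $j(j+2)\le(j+1)^2$, induction gives $g_j\le2^{2^j}/(j+2)$. Thus $|w|<2^{2^k}$, which is the first claim of Theorem 3.1.

### 3.3 Bounding the Size

The schedules of period at most $P=2^{2^k}$ already form a finite universal surface, but there are triply exponentially many of them. Far fewer are needed.

The validity of such a schedule is a conjunction of inequalities
$$\sum_{j,j'}n_{jj'}\,\tau(j,j')\le a_i,\qquad i\in[k],\quad n_{jj'}\in\{0,\dots,P\}.$$
In total, these define $h=k(P+1)^{k^2}$ hyperplanes in the space of instances, which has dimension $D=k^2+k$.

Let $f(h,D)$ be the largest number of sign patterns that $h$ hyperplanes induce on $\mathbb R^D$. The standard recurrence $f(h,D)\le f(h-1,D)+2f(h-1,D-1)$ gives $f(h,D)\le(2h+1)^D$.

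Instances with the same sign pattern have the same valid schedules of period at most $P$. One schedule for each pattern of a schedulable instance therefore suffices, and $\sigma(k)\le(2h+1)^D=2^{O(k^42^k)}$. This completes the proof of Theorem 3.1. ∎

## 4 Constructing Large Surfaces

We now show that Theorem 3.1 is nearly tight, using lengths only.

**Theorem 4.1 (Lower bounds).** *For every $k\ge8$, there is a vector of $k$ positive integer lengths, all below $16k$, with the following properties.*

*(a) Some schedulable instance with these lengths has no valid schedule of period at most $2^{2^k/(64k)}$.*

*(b) Every set of schedules that solves all schedulable instances with these lengths has more than $2^{2^k/(64k)}$ members.*

*Consequently, $\log_2\log_2\pi(k)$ and $\log_2\log_2\sigma(k)$ are both $k\pm O(\log k)$.*

### 4.1 The Reservoir

Unit tasks with frequencies $s_1,\dots,s_n$ can be unschedulable even when $\sum_j1/s_j\le1$, because several of them fall due together. We build a gadget that absorbs these collisions and adds no capacity in the long run.

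Let $R=2^r\ge n$ and $L=11R$. For a vector $s=(s_1,\dots,s_n)$ of positive integers, let $I(s)$ be the following instance with $n+r+2$ tasks.

| Task | Length | Frequency |
|---|---|---|
| barrier $\mathsf b$ | $8R$ | $12R-1$ |
| marker $\mathsf m$ | $2R$ | $L$ |
| filler $\mathsf f_i$, for $0\le i<r$ | $2^i$ | $16R$ |
| payload $j$, for $j\in[n]$ | $1$ | $s_jL+R$ |

The barrier, the marker and the fillers have total length $L-1$. This leaves room for one payload per execution of the marker, on average. Moving fillers from one side of the marker to the other lets us save this room and spend it later.

**Lemma 4.2 (Reservoir).** *The instance $I(s)$ is schedulable if and only if $\sum_j1/s_j\le1$. If the sum equals $1$, every valid periodic schedule has period at least $\max_js_j$.*

*Proof.* **Sufficiency.** Assume $\sum_j1/s_j\le1$. For $t\ge1$, let the word $J_t$ list the payloads $j$ with $s_j\mid t$. Writing $\{\cdot\}$ for the fractional part, put
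$$\gamma_t=\sum_{j=1}^n\Big\{\frac{t-1}{s_j}\Big\},\qquad c_t=\lfloor\gamma_t\rfloor\in\{0,\dots,R-1\}.$$
We have $\gamma_{t+1}-\gamma_t=\sum_j1/s_j-|J_t|\le1-|J_t|$, and so
$$c_{t+1}\le c_t+1-|J_t|.\tag{1}$$
Let $X_t$ list the fillers whose lengths form the binary expansion of $c_t$, and let $Y_t$ list the others. Our schedule is the concatenation of the rounds
$$\mathsf b\;X_t\;\mathsf m\;J_t\;Y_t,\qquad t=1,2,\dots$$
We check the four kinds of task.

- A return of the barrier takes $L-1+|J_t|\le12R-1$.
- A return of the marker takes $L-1+|J_t|+c_{t+1}-c_t$, which is at most $L$ by (1).
- A return of a filler lies within two consecutive rounds and excludes the first barrier. It takes less than $24R-8R=16R$.
- Payload $j$ is executed in every $s_j$th round, starting at most $n-1$ time units after the marker ends. Its returns take at most $s_jL+n-1$.

**Necessity.** By Proposition 2.1, it suffices to consider a valid periodic schedule, which we extend periodically in both directions. A return of the barrier cannot contain two markers, as it would take at least $12R$. A return of the marker or of a filler cannot contain two barriers, as it would take more than $16R$. So barriers and markers alternate. If each occurs $F$ times per period, then every filler occurs at least $F$ times per period.

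Call a return of the marker a *frame*. Its *deficit* is $L$ minus its time, a nonnegative integer. Let $\Delta$ be the total deficit per period, and let $n_j\ge1$ be the number of executions of payload $j$ per period. One period takes time $FL-\Delta$, and the other tasks use at least $F(L-1)$ of it. Hence
$$\sum_jn_j\le F-\Delta.\tag{2}$$

Consider a return of payload $j$ that contains $\beta$ barriers, and let $\delta$ be the total deficit of the frames lying entirely inside it. We claim that
$$\beta\le s_j+\delta.\tag{3}$$
This is clear for $\beta\le1$. For $\beta\ge2$, the return contains, in this order, a barrier, $\beta-2$ frames, the execution of one more marker, and a final barrier. Therefore
$$s_jL+R\ \ge\ 18R+(\beta-2)L-\delta\ =\ \beta L-4R-\delta.$$
It follows that $\beta-s_j\le(5R+\delta)/L<1+\delta$, and (3) holds by integrality.

Summing (3) over the $n_j$ returns in one period gives $F\le n_js_j+\Delta$. Put $U=F-\Delta$, which is positive by (2). Then
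$$\sum_j\frac{U}{s_j}\ \le\ \sum_jn_j\ \le\ U,$$
so $\sum_j1/s_j\le1$. If this sum equals $1$, then $U=n_js_j$ for every $j$, and the period is at least $F\ge U\ge s_j$. ∎

### 4.2 Filling the Reservoir

*Proof of Theorem 4.1.* Take $r=\lceil\log_2k\rceil$ and $n=k-r-2$. Then $3\le n\le R<2k$. The lengths in $I(s)$ do not depend on $s$ and are below $16k$.

The first $n-2$ payloads follow Sylvester's sequence $2,3,7,43,\dots$ That is, we put $N_0=1$, $s_j=N_{j-1}+1$ and $N_j=N_{j-1}s_j$ for $1\le j\le n-2$. For $N=N_{n-2}$, induction gives
$$\sum_{j=1}^{n-2}\frac1{s_j}=1-\frac1N,\qquad N\ge2^{2^{n-3}}>2^{2^k/(64k)}.$$
For positive integers $x$ and $y$, let $I_{x,y}$ be the instance with $s_{n-1}=N+x$ and $s_n=N+y$. The inequality $\frac1{N+x}+\frac1{N+y}\le\frac1N$ is equivalent to $xy\ge N^2$. By Lemma 4.2, $I_{x,y}$ is thus schedulable exactly when $xy\ge N^2$.

For (a), take $I_{1,N^2}$. Here $\sum_j1/s_j=1$, so every valid period is at least $N+N^2$.

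For (b), consider the $N$ schedulable instances $I_{x,\lceil N^2/x\rceil}$ with $1\le x\le N$. Suppose that one schedule solves two of them, with parameters $x<x'$. It then also solves $I_{x,\lceil N^2/x'\rceil}$. This is impossible, because $x'\le N$ implies
$$x\Big\lceil\frac{N^2}{x'}\Big\rceil\le(x'-1)\Big(\frac{N^2}{x'}+1\Big)=N^2+x'-1-\frac{N^2}{x'}<N^2.$$
So at least $N$ schedules are needed. The last claim follows by combining (a) and (b) with Theorem 3.1. ∎

**Remark 4.3 (Star metrics).** Place the tasks at the leaves of a star, so that distinct sites $i$ and $j$ are at distance $(\ell_i+\ell_j)/2$. A walk between the sites then has the same return times as under the lengths $\ell_i$. Give site $i$ the weight $1/a_i$, with $a_i$ taken from the instance in (a). The schedule of Lemma 4.2 has weighted latency at most $1$, so every optimal walk is valid. Every optimal periodic walk therefore makes more than $2^{2^k/(64k)}$ visits per period, which strengthens the exponential lower bound of [1].

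## 5 Beyond One Clock and One Machine

### 5.1 Private Clocks

Lemma 3.5 works because all tasks agree on which of two factors is faster. With *private clocks*, each task $i$ has its own positive matrix $\tau_i$, and each return $u$ of $i$ must satisfy $\tau_i(u)\le a_i$. For instance, task $i$ might service a component that different operations wear down by different amounts. A finite universal surface still exists, but it needs longer schedules.

**Theorem 5.1 (Private clocks).** *With private clocks on one machine:*

*(a) Every schedulable instance with $k$ tasks has a valid schedule of period below $2^{(k!)^4}$.*

*(b) For every $d\ge2$, some schedulable instance with at most $7d$ tasks has no valid schedule of period below $2^{d!}$.*

*Proof.* Part (b) is proved in Appendix A. For (a), note that the proof of Proposition 2.1 still applies. Let $w^\infty$ be a valid schedule of least period. Let $b_j$ be the largest number of letters in a factor of $w$ with at most $j$ distinct tasks, so $b_0=0$.

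Take a factor $u$ with exactly $j$ distinct tasks. Every prefix of $u$ with more than $b_{j-1}$ letters contains all of them. The *signature* of such a prefix records, for each $i\in\operatorname{alph}(u)$, how many changeovers of each of the $j^2$ kinds have occurred since the last $i$. Each count is at most $b_{j-1}$, so there are at most $(b_{j-1}+1)^{j^3}$ signatures. The signature also identifies the last letter, as the task whose counts are all zero.

Suppose that prefixes $v$ and $vv'$, with $v'$ nonempty, have the same signature. We claim that if $xvv'y$ is valid, then so is $xvy$. Only returns that start in $xv$ and end in $y$ need checking. For a task in $\operatorname{alph}(u)$, such a return has the same changeover counts as before the deletion. For any other task, no count increases. This proves the claim. Applying it to both halves of $ww$ yields a valid schedule of smaller period, a contradiction.

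Hence $b_j\le b_{j-1}+(b_{j-1}+1)^{j^3}$. This gives $b_1=1$ and $b_j+1\le(b_{j-1}+1)^{j^4}$ for $j\ge2$. Therefore $|w|=b_k<2^{(k!)^4}$. ∎

### 5.2 Two Machines

Now let tasks with lengths run without preemption on two identical machines. Idling is allowed, and a task may use either machine. Every task $i$ must start infinitely often, with consecutive starts at most $a_i$ apart.

We ask only that an entry of the list specify a periodic sequence of tasks for each machine, so that the start times may depend on the instance. Even then no finite list suffices.

**Proposition 5.2 (Two machines).** *For every integer $s\ge1$, some four-task instance has a valid two-machine schedule in which both task sequences are periodic, but in every such schedule one of the periods exceeds $s$.*

*Proof.* Let $\varepsilon=1/s$. Take lengths $(19+\varepsilon,\,19,\,1,\,1)$ and frequencies $(20+\varepsilon,\,21,\,11,\,20s+1)$.

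Without idling, run $((2\,3)^s\,4)^\infty$ from time $0$ on one machine and $(1\,3)^\infty$ from time $10$ on the other. Tasks 1, 2 and 4 meet their frequencies. Task 3 starts at the times
$$19+m(20+\varepsilon)-\{m/s\}\quad\text{and}\quad29+\varepsilon+m(20+\varepsilon),\qquad m\ge0.$$
Since $\{m/s\}\le1-\varepsilon$, consecutive starts are at most $11$ apart.

Now take any valid schedule, and consider times after all tasks have appeared. Call executions of tasks 1 and 2 *long*. We make two observations.

First, at most one long execution starts between consecutive starts of task 3, endpoints included. Otherwise both machines would be occupied when task 3 is to start again.

Second, task 1 starts at most once between consecutive starts of task 2, endpoints included. Otherwise four long executions start in some interval $[t,t+21]$, necessarily two on each machine. Both machines then run long executions throughout $[t+2,t+19)$, and task 3 misses its limit.

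Let $n_i$ count the starts of task $i$ up to time $T$, and put $\rho=T/(20+\varepsilon)$. Up to additive constants independent of $T$,
$$n_1\ge\rho,\qquad n_2\ge n_1,\qquad n_3\ge n_1+n_2,\qquad n_4\ge\varepsilon\rho.$$
These bounds already account for $(40+2\varepsilon)\rho-O(1)=2T-O(1)$ units of work. So the total idle time is bounded, and $n_4=T/(20s+1)+O(1)$.

Suppose that a machine runs $w^\infty$, where $w$ contains task 4. One pass through $w$ takes at most $20|w|$ units of work, so $n_4\ge T/(20|w|)-O(1)$. Hence $|w|>s$. ∎

## 6 Conclusion

The finiteness of Pareto surfaces does not depend on unit lengths. On one machine, a single list of periodic schedules serves all lengths and changeover times, and both its size and its periods grow as $2^{2^{k\pm O(\log k)}}$. Private clocks increase the periods, and a second machine makes them unbounded.

Our bounds on $\log\pi(k)$ still differ by a factor of order $k$, which is the cost of the fillers. We do not know whether $\log\pi(k)=\Theta(2^k)$. Our lower bounds use unequal lengths and make no claim about the classical surfaces. Finally, it would be useful to compute a smallest universal surface for four or five tasks, as [7] did for unit lengths. Such a table would solve every weighted patrolling problem with one robot and that many sites.

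## Appendix A: Omitted Proof from Section 5

*Proof of Theorem 5.1(b).* We first allow nonnegative rational clocks and frequencies, and remove the zeros at the end.

There are $5d$ *base* tasks $e_{r,s}$, for $r\in[d]$ and $0\le s\le4$. For each $j\in[d]$ there are two tasks $x_j,y_j$ of *level* $j$. For a word $u$, let $T(u)$ count its base letters and let $H_j(u)$ count its letters of level $j$. A *form* is a rational linear combination of the numbers of occurrences of the base tasks. In particular, $T$ is a form.

For $j=1,\dots,d$, we construct integers $q_j$ and $N_j$, the clocks and frequencies of all tasks below level $j$ (base tasks included), and *blocks* $B^j_v$ over those tasks. The blocks are indexed by $v\in\{0,\dots,2q_j\}^{d+1-j}$. We maintain three properties.

1. Every block has $T(B^j_v)=N_j$. For each coordinate $r$, there is a form that takes the value $v_r$ on $B^j_v$ for all $v$.
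2. Every periodic schedule $w^\infty$ that respects the frequencies below level $j$ has $T(w)\ge N_jH_j(w)$.
3. These frequencies are respected by every concatenation of words $uzB^j_v$, where $z\in\{x_j,y_j\}$ and $u$ is a possibly empty word of letters above level $j$.

**The first level.** Put $q_1=2$, $N_1=d$ and $B^1_v=e_{1,v_1}\cdots e_{d,v_d}$. All base tasks have frequency $0$ and share a clock. It charges $1$ for a changeover from level 1 to a task other than some $e_{1,s}$. It also charges $1$ for a changeover from $e_{r,s}$, with $r<d$, to a task other than some $e_{r+1,s'}$. All other changeovers are free.

Every letter of level 1 must then be followed by $d$ base letters, which gives property 2. For property 1, weight each occurrence of $e_{r,s}$ by $s$. The words in property 3 contain no charged changeover.

**The next blocks.** Let $j<d$, and write $n=d+1-j$, $q=q_j$, $N=N_j$ and $M=q^n$. Let $c=\sum_{r=1}^nc_rq^{r-1}$ be the base-$q$ expansion of an integer $0\le c<M$. For $t\in\{0,1\}^{n-1}$, with $t_0=t_n=0$, define
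$$B(c,t)=B^j_v,\qquad\text{where } v_r=c_r+1+qt_r-t_{r-1}\in\{0,\dots,2q\}.$$
The terms in $t$ cancel in $\sum_rq^{r-1}(v_r-1)=c$. Since the form $T/N$ equals $1$ on every block, property 1 yields a form $\lambda$ with
$$\lambda(B(c,t))=c-\tfrac{M-1}{2}\qquad\text{for all }c\text{ and }t.$$

Set $q_{j+1}=M$ and $N_{j+1}=2MN$. Write each $v'\in\{0,\dots,2M\}^{n-1}$ as a sum $t^{(0)}+\dots+t^{(2M-1)}$ of $0/1$ vectors. Concatenating in increasing order of $c$, put
$$B^{j+1}_{v'}=\prod_{c=0}^{M-1}x_j\;B\big(c,t^{(2c)}\big)\;y_j\;B\big(M-1-c,\,t^{(2c+1)}\big).$$
On this word, the old form for coordinate $r<n$ equals $qv'_r-v'_{r-1}$ plus a constant independent of $v'$, where $v'_0=0$. Constants are multiples of $T$ on the new blocks. Solving successively for $v'_1,v'_2,\dots$ therefore gives property 1.

**The next clocks.** The clocks of $x_j$ and $y_j$ charge each changeover according to its first letter, so that they measure
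$$\Big(K+\frac1{2N}\Big)T-\lambda\qquad\text{and}\qquad KT+\lambda+MH_{j+1},$$
respectively. Here $K$ is an integer large enough to make all charges nonnegative. Both tasks have frequency $2KN+1$.

A concatenation as in property 3 for $j+1$ is also one for $j$, so only $x_j$ and $y_j$ need checking. Each of their returns contains two old blocks, so it has $T=2N$.

- A return of $x_j$ has $\lambda=0$.
- A return of $y_j$ within a new block has $\lambda=1$ and $H_{j+1}=0$.
- A return of $y_j$ across two new blocks has $\lambda=1-M$ and $H_{j+1}=1$.

In each case the clock shows exactly $2KN+1$, which proves property 3.

For property 2, add the constraints of all returns of $x_j$ and $y_j$ in one period. The terms in $\lambda$ cancel, and property 2 for $j$ gives
$$\Big(2K+\frac1{2N}\Big)T+MH_{j+1}\ \le\ (2KN+1)H_j\ \le\ \Big(2K+\frac1N\Big)T.$$
Hence $T\ge2MN\,H_{j+1}$, as required.

**The final instance.** The recursion gives $N_d\ge q_d=2^{d!}$. Give $x_d$ and $y_d$ the zero clock and frequency $0$, and let $w=x_dB^d_0\,y_dB^d_0$. Discard the base tasks that do not occur in $w$. This does not affect the proof of property 2, which needs only one base task to carry the shared clock. By property 3, $w^\infty$ is a valid schedule. By property 2, every valid periodic schedule has period at least $N_d\ge2^{d!}$.

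It remains to remove the zeros. Scale each clock together with its frequency so that all values are integers. Then add $1/2$ to each frequency and $1/(2|w|)$ to each clock entry. Returns in $w^\infty$ have at most $|w|$ changeovers, so $w^\infty$ stays valid. By integrality, every schedule that is valid after this change was valid before it. ∎
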